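# Very Low Rank Variable Subsets in Subquadratic Time, Beyond the Factor Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Groups of variables driven by one factor can be found by maximizing closeness-to-rank-one (CRO) over the $k$-column submatrices of an $m\times n$ matrix with unit columns. If the optimum is $\tau$, the algorithm of Ordozgoiti, Pai and Kołczyńska attains $2\tau-1$ in time $O(mn^2)$. Known techniques improve either the guarantee or the quadratic dependence on $n$, each at the expense of the other.

We improve both at once. For every $k$, our randomized algorithm attains $1.7\tau-0.7$ in time $\tilde O(mn+n^{1.99})$. With other parameters it attains $2\tau-1$ in time $\tilde O(mn+n^{1.76})$. The main tool is a constructive bound on the number of close pairs in a point set in which no small ball holds many points.

**KEYWORDS:** variable selection, sparse PCA, approximation algorithms, nearest neighbor search

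## 1 INTRODUCTION

Data sets with many variables often contain groups that move together. Such a group can be summarized by a single factor, which makes it easy to interpret. Ordozgoiti, Pai and Kołczyńska [14] formalized the search for these groups as the selection of $k$ columns whose submatrix has the largest CRO.

Their main guarantee [14, Theorem 3] says that the unexplained share $1-\text{CRO}$ can be minimized within a factor of 2. Their algorithm tries each column as the common factor and compares it with all other columns. Using one column causes the factor 2, and the comparisons cause the quadratic running time. Trying pairs of columns lowers the factor but costs more time. Approximating the comparisons saves time but raises the factor.

**Our approach.** We try pairs, but only close ones. If there are few close pairs, their midpoints can be scored by approximate nearest neighbor search. If there are many, we use them to construct a good subset directly. Two examples show the idea and its main obstacle. In both, the columns are nearly parallel, so the unexplained share is proportional to the variance of a point set.

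*Example 1.* Take $k$ orthonormal points, with $k$ large. Give each of them $k-1$ decoys at squared distance slightly below 2, in new orthogonal directions. The algorithm of [14] returns one point with its decoys, with variance about 2, while the optimum is at most 1. The midpoint of two of the original points has average squared distance about $3/2$ from the original points, so it is a better factor.

*Example 2.* Let the optimal set have variance 1 and consist of two equal, tight groups. Pairs inside a group have useless midpoints. Pairs across the groups are at squared distance 4, and the input may contain too many pairs at that distance to list. We therefore first merge tight groups into weighted objects, which we call clouds. For heavier clouds we can afford to list more distant pairs.

**Contribution.**

- We attain the factor 1.7 in truly subquadratic time, and the factor 2 with exponent 1.76 (Theorem 3). Both results hold for every $k$ and every matrix with unit columns.
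- We prove a bound on close pairs, with an algorithm that finds a crowded ball whenever the bound fails (Lemma 6).

The results are asymptotic. The hidden constants are large, and we report no experiments.

## 2 BACKGROUND AND RELATED WORK

CRO is due to Kim and Choi [13]. The factor 2 in [14] rests on the one-column case of a theorem of Deshpande et al. [7]. Inequality (1) below sharpens it to $1+\tau$. Our gain in quality therefore concerns $\tau>0.7$, where the subsets are indeed close to rank one.

The span of $r$ suitable columns contains a $(1+1/r)$-approximate factor. This follows from Maurey's sampling argument (see [11] for centroids and [9] for column selection). Enumeration then gives the factor $1+1/r+\varepsilon$, but it examines about $n^r$ candidates. Already for $r=2$ this rules out subquadratic time. For unit columns the problem is a case of sparse PCA, which has an additive approximation scheme running in time $n^{\mathrm{poly}(1/\varepsilon)}$ [5, 6]. The related problem of choosing $k$ points of least variance has a quadratic-time 2-approximation [12] and a slower approximation scheme [16].

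In the other direction, the comparisons of [14] can be replaced by approximate nearest neighbor queries. The method of Alman, Chan and Williams [1] then gives the factor $2+\varepsilon$ with exponent $2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))$. Data-dependent hashing [3, 4] gives the factor $2\lambda$ with exponent $1+1/(2\lambda-1)$, for example a factor of about 2.32 at exponent 1.76. We know of no earlier truly subquadratic algorithm with factor at most 2 for general $k$.

Several of our ideas have precedents. Re-centering so that close pairs subtend small angles is the principle behind [4]. The reweighting in Lemma 6 is a discrete relative of Eldan's stochastic localization [8]. Iakovidis and Pensia [10] speed up sparse PCA by searching bounded-radius neighborhoods of a correlation graph, at an additive loss in the eigenvalue. Section 4.4 also searches such neighborhoods, but must control the relative error in $1-\tau$.

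## 3 PROBLEM STATEMENT

### 3.1 Notation

The matrix $A$ has unit columns $a_1,\dots,a_n\in\mathbb R^m$, and $A_S$ is the submatrix with columns in $S$. We write $\sin^2(a,y)$ for the squared sine of the angle between two vectors, with value 1 if $y=0$. The variance of a distribution on vectors is the expected squared distance to its mean. Its *atoms* are the probabilities of its individual points. Equal vectors with different indices count as different points.

Throughout, $\varepsilon$ is a sufficiently small constant with $1/\varepsilon$ an integer, and $n$ is sufficiently large. A *grid value* is a multiple of $\varepsilon$. The symbol $o_\varepsilon(1)$ denotes a quantity bounded by a function of $\varepsilon$ alone that tends to 0 with $\varepsilon$. "With high probability" means with probability tending to 1 as $n\to\infty$. The notation $\tilde O$ hides powers of $\log n$, whose degree may depend on $\varepsilon$.

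### 3.2 Preliminaries

**Definition 1.** *The CRO of a matrix $C$ is $\rho(C)=\|C\|_2^2/\|C\|_F^2$.*

For $|S|=k$ we have $1-\rho(A_S)=\min_y\frac1k\sum_{i\in S}\sin^2(a_i,y)$. Let $f(y)$ be the average of the $k$ smallest values of $\sin^2(a_i,y)$. The columns attaining these values have CRO at least $1-f(y)$, so it suffices to find $y$ with $f(y)$ small. The next lemma turns this into the search for a mean.

**Lemma 1.** *Let $|S|=k$, let $\rho=\rho(A_S)$, and let $u$ be a top left singular vector of $A_S$. Choose the signs of the columns so that $t_i=\langle a_i,u\rangle\ge0$. The distribution on the columns in $S$ with probabilities proportional to $t_i$ has variance at most $1-\rho$. Its mean $x_S$ satisfies, for every $y$,*

$$\frac1k\sum_{i\in S}\sin^2(a_i,y)\le 1-\rho+\rho\sin^2(u,y)\le 1-\rho+\|y-x_S\|^2. \tag{1}$$

*Proof.* We have $\sum t_ia_i=k\rho u$ and $(\sum t_i)^2\le k\sum t_i^2=k^2\rho$. Hence $x_S$ is a multiple of $u$ with $\|x_S\|^2\ge\rho$, and the variance is $1-\|x_S\|^2\le1-\rho$. The first inequality follows from $A_SA_S^T\succeq k\rho\,uu^T$. The second follows from $\|y-x_S\|^2\ge\|x_S\|^2\sin^2(u,y)$. □

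### 3.3 Formulation

**Problem 1.** *Given $A$ with unit columns and $k<n$, maximize $\rho(A_S)$ subject to $|S|=k$.*

Let $\tau$ be the optimum. The case $\tau=1$ is solved by sorting the columns up to sign. Otherwise we assume a known bound $1-\tau\ge2^{-\Lambda}$. For normalized integer columns, $\Lambda$ can be taken linear in the bit length of an entry plus $\log(mn)$. We count operations on real numbers. In running times, $\tilde O$ also hides a polynomial in $\Lambda$.

## 4 ALGORITHMS

We use two results on similarity search, both stated for squared Euclidean distances.

**Theorem 1.** *(Andoni–Indyk) [2] For fixed $0<\ell<\ell'$ there is a random hash function on $\mathbb R^d$, which can be sampled and evaluated in time $dn^{o(1)}$, with the following property. Points at squared distance at most $\ell$ collide with probability at least $n^{-\ell/\ell'-o(1)}$. Points at squared distance at least $\ell'$ collide with probability at most $1/n$.*

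**Theorem 2.** *(Andoni et al.) [3, 4] Fix $\lambda>1$ and $r_q,r_u\ge0$ with*

$$\lambda\sqrt{r_q}+(\lambda-1)\sqrt{r_u}\ge\sqrt{2\lambda-1}.$$

*For $N$ points in $\mathbb R^d$ and $R>0$, there is a data structure with construction time $dN^{1+r_u+o(1)}$ and query time $dN^{r_q+o(1)}$. If a point lies within squared distance $R$ of the query, the structure returns one within squared distance $\lambda R$, with probability at least $2/3$.*

Our main result is the following.

**Theorem 3.** *Let $(c,e)$ be one of $(1.7,\,1.99)$, $(1.8,\,1.9)$ and $(2,\,1.76)$. There is a randomized algorithm for Problem 1 that runs in time $\tilde O(mn+n^e)$ and, with probability at least $1-1/n$, outputs a set $T$ of exactly $k$ columns with*

$$\rho(A_T)\ge1-c(1-\tau).$$

We try all powers $\Delta$ of $1+\varepsilon$ between $2^{-\Lambda}$ and 2. One of them satisfies

$$(1+3\varepsilon)(1-\tau)\le\Delta\le(1+5\varepsilon)(1-\tau).$$

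We analyze the quality of the output for this guess. The time bounds hold for every guess. Algorithm 1 outlines one trial. The following subsections define its steps, and Section 4.7 proves the theorem.

> **Algorithm 1** MIDPOINTS
>
> **Input:** projected columns (Lemma 2), size $k$, guess $\Delta$
>
> 1. Draw a sample $P$ of signed columns (Section 4.1).
> 2. Grow families of clouds in $P$ (Section 4.4).
> 3. List the close pairs of a cloud and a point, and check their number (Section 4.3).
> 4. If step 2 or 3 finds a crowd, return the vector given by Lemma 4.
> 5. Score the points, the cloud centers and the midpoints of the close pairs (Sections 4.5 and 4.6). Return the best.

### 4.1 Reducing the dimension and the subset size.

**Lemma 2.** *In time $\tilde O(mn)$ the columns can be replaced by unit vectors in dimension $d=O_\varepsilon(\log n)$ so that, with probability at least $1-1/(2n)$, every value $1-\rho(A_S)$ changes by a factor $1\pm O(\varepsilon)$.*

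*Proof.* With the stated probability, a Gaussian map to $O(\varepsilon^{-3}\log n)$ dimensions preserves norms within $1\pm\varepsilon$ on every span of $1/\varepsilon+1$ columns. This is the standard subspace embedding bound [15] with a union bound. Normalize the images. Since $\sin(a,y)=\min_t\|a-ty\|/\|a\|$, the value $\sin^2(a_i,y)$ is preserved within $1\pm O(\varepsilon)$ whenever $y$ lies in a span of $1/\varepsilon$ columns.

The average of $1/\varepsilon$ independent samples from the distribution in Lemma 1 has expected squared distance at most $\varepsilon(1-\rho)$ from $x_S$. By (1), every $S$ has a $(1+\varepsilon)$-optimal direction in such a span. Applying this in both spaces proves the claim. □

From now on $A$, $f$ and $\tau$ refer to the projected columns. Put $K=\lceil\log^3n\rceil$. If $k<K$, replace each column by $K$ copies and $k$ by $Kk$. This changes neither $f$ nor $n/k$, so we may assume $k\ge K$.

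Keep each of the $2n$ signed columns $\pm a_i$ independently with probability $r=K/((1+\varepsilon)k)$. Let $P$ consist of the kept vectors multiplied by $\Delta^{-1/2}$. Recall that $f$ is invariant under scaling.

**Lemma 3.** *With high probability, $|P|=\tilde O(n/k)$ and the following holds.*

*(a) Every distribution $\nu$ on $P$ with atoms at most $1/K$ satisfies $f(y)\le(1+\varepsilon)\Delta\,\mathbb E_{p\sim\nu}\|p-y\|^2$ for all $y$.*

*With probability at least $\varepsilon/2$, one of the following holds as well.*

*(b) Some $p\in P$ has $f(p)\le5\Delta/3$.*

*(c) Some distribution $\mu$ on $P$ has atoms at most $1/(0.95K)$, variance at most 1, and a mean $x$ such that $f(y)\le\Delta\big(1+(\|y-x\|+\varepsilon)^2\big)$ for all $y$.*

*Proof.* We work before the rescaling. The size bound is a Chernoff bound.

Balls cut out $n^{O(d)}=\exp(O_\varepsilon(\log^2n))$ subsets of the signed columns. By Chernoff and union bounds, every ball containing $Fk\le k$ signed columns contains at most $(F+\varepsilon)rk$ kept ones. The ball then has $\nu$-mass at most $(F+\varepsilon)/(1+\varepsilon)$.

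For $\theta<1$, let $F(\theta)k$ count the signed columns in the ball of squared radius $\theta$ about $y$. These are distinct columns, and each has $\sin^2(a_i,y)\le\theta$. Hence

$$f(y)\le\int_0^1(1-F(\theta))_+\,d\theta\le(1+\varepsilon)\int_0^1\nu\{\|p-y\|^2>\theta\}\,d\theta,$$

which gives (a).

Take an optimal $S$, signed as in Lemma 1. Suppose $\tau<1/2$. By Markov's inequality, at least a quarter of its columns have $\sin^2(a_i,u)\le\frac43(1-\tau)$. One of them is kept with high probability, and (1) gives (b).

Now suppose $\tau\ge1/2$. Let $\mu$ be proportional to $t_i$ on the kept columns of $S$, and write $\sum'$ for sums over these columns. Put $\bar t=\sum_St_i\ge k/2$. With high probability,

$$\textstyle\sum' t_i\ge(1-\varepsilon)r\bar t\qquad\text{and}\qquad\sum't_i^2\ge(1-\varepsilon)rk\tau.$$

The vector $\sum't_i(a_i-x_S)$ has mean zero and expected squared norm at most $r\bar t(1-\tau)$. As $r\bar t\ge K/3$, the mean of $\mu$ is within $\varepsilon\sqrt\Delta$ of $x_S$ with high probability. Together with (1), this gives the bound on $f$ in (c).

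With probability at least $\varepsilon/(1+\varepsilon)$, Markov's inequality gives $\sum't_i\|a_i-x_S\|^2\le(1+\varepsilon)r\bar t(1-\tau)$. The variance of $\mu$ is then at most $\Delta$.

Finally, if (b) fails, then (1) shows that every kept column of $S$ has $\tau(1-t_i^2)>\frac23(1-\tau)$. Thus

$$t_i^2<\frac{5\tau-2}{3\tau}\le\frac{25}{24}\tau,$$

where the last step is equivalent to $(5\tau-4)^2\ge0$. Let $t_{\max}$ be the largest kept $t_i$. Every atom of $\mu$ is at most $t_{\max}^2/\sum't_i^2\le1/(0.95K)$. □

We condition on the size bound, on (a), and on one of (b) and (c).

### 4.2 Clouds and crowds.

Fix $c\in[1.69,2]$.

**Definition 2.** *Let $0\le\pi\le0.57$ and $0\le v\le1.1$. A cloud of type $(\pi,v)$ is a distribution on $P$ with variance at most $v$ and atoms at most $1/(\pi K)$. The second condition is void when $\pi=0$. The center of the cloud is its mean, and its reach is*

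$$\sigma(\pi,v)=\frac{c-v}{(1-\pi/2)^2}\in[1/2,\,2c].$$

A cloud can thus supply a fraction $\pi$ of a distribution of the kind required in Lemma 3(a). Distances to a cloud are measured from its center.

A family of clouds is *sparse* if its members have one type, made of grid values, each support has size $\tilde O(1)$, and each point lies in $\tilde O(1)$ supports. A sparse family has $\tilde O(n/k)$ members. The points of $P$ themselves form a sparse family of type $(0,0)$ and reach $c$.

**Lemma 4.** *For a sparse family of reach $\sigma$ there is $B=\tilde O(1)$ such that either of the following yields, in time $\tilde O(1)$, a vector $y$ with $f(y)\le(1+\varepsilon)^2c\Delta$:*

*(i) $B$ members with centers in a given ball of squared radius $\sigma$;*

*(ii) $B$ points of $P$ within squared distance $\sigma$ of one member.*

We call either configuration a *crowd*.

*Proof.* By Lemma 3(a), it suffices to find a distribution with atoms at most $1/K$ and variance at most $(1+\varepsilon)c$.

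In case (ii), let $z$ be the center of the member. Give weight $\pi$ to this cloud, and spread the rest evenly over $K$ of the given points that lie outside its support. The expected squared distance to $z$ is at most $\pi v+(1-\pi)\sigma\le c$.

In case (i), each support meets $\tilde O(1)$ others. For large enough $B$ we can greedily select $K$ members with disjoint supports. If $\pi=0$, their uniform mixture has variance at most $v+\sigma=c$.

Otherwise take $\lfloor1/\pi\rfloor$ weights equal to $\pi$ and one weight $w_0\in[0,\pi)$, with total 1. Their squares sum to

$$\pi-w_0(\pi-w_0)\ge\pi-\pi^2/4=1-(1-\pi/2)^2.$$

Assign the weights $w_j$ to distinct random members among the $K$, with centers $z_j$. The mixture has atoms at most $1/K$ and variance at most $v+\sum_{j<l}w_jw_l\|z_j-z_l\|^2$. Since $\mathbb E\|z_j-z_l\|^2\le2\sigma K/(K-1)$, the expected variance is at most

$$v+(1-\pi/2)^2\sigma\frac K{K-1}\le(1+\varepsilon)c.$$

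We try all assignments, of which there are at most $K^{1/\varepsilon+1}$. □

### 4.3 Bounding close pairs.

Let $Z$ be a sparse family of reach $\sigma$, and let $1\le\alpha\le1.9$. Define

$$\ell=\alpha(\sigma+c)/2,\qquad E(Z,\alpha)=\{(z,p)\in Z\times P:\|z-p\|^2\le\ell\}.$$

Take $B$ large enough for Lemma 4 to apply to both $Z$ and $P$. We first show that these pairs can be listed quickly, and then that there are few of them.

**Lemma 5.** *In time $\tilde O(n^{1+\alpha/2+O(\varepsilon)})$ we can, with high probability, list $E(Z,\alpha)$ or find a crowd.*

*Proof.* Apply Theorem 1 with $\ell'=(1-\varepsilon)(\sigma+c)$, using $L=\lceil n^{\ell/\ell'+\varepsilon}\rceil$ independent hash tables. A *collision* is a pair in $Z\times P$ together with a table in which the pair shares a bucket. It is *far* if the squared distance exceeds $\ell'$. With high probability every pair of $E(Z,\alpha)$ collides. The expected number of far collisions is $\tilde O(nL)$, so with high probability there are at most $n^{1+\varepsilon}L$.

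If the total number of collisions is at most $n^{1+2\varepsilon}L$, we inspect them all. Otherwise, discard the buckets with fewer than $B/\varepsilon$ members from $Z$ or from $P$. These account for $\tilde O(nL)$ collisions. Pick a remaining bucket with probability proportional to its number of collisions, and then pick $B/\varepsilon$ distinct random members from each side. Each cross pair is far with probability at most $2n^{-\varepsilon}$, so with high probability none is far.

The average squared distance across two sets is at least the sum of their variances. Hence one of the two chosen sets has variance at most $1-\varepsilon$ times the reach of its family. By Markov's inequality, at least $B$ of its members form a crowd about its mean. □

**Lemma 6.** *Given $E=E(Z,\alpha)$, in time $\tilde O(n+|E|)$ we can find a crowd or conclude that $|E|=\tilde O((n/k)^{\alpha+\sqrt\varepsilon})$.*

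*Proof.* Let $W$ be the disjoint union of $Z$ and $P$, and put $b=\alpha+\sqrt\varepsilon$.

*Most pairs subtend a small angle.* Fix any $o\in\mathbb R^d$. For $w\in W$, let $L_w$ be a line through $o$ and $w$. Say that $z$ *owns* the pair $(z,p)\in E$ if $\mathrm{dist}^2(p,L_z)\le c-\varepsilon$, and that $p$ owns it if $\mathrm{dist}^2(z,L_p)\le\sigma-\varepsilon$.

The partners in the pairs owned by $w$ project onto a segment of $L_w$ of length $2\sqrt\ell$. They are therefore covered by $O(1/\sqrt\varepsilon)$ balls whose squared radius is the reach of their family. If some $w$ owns more than $B/\varepsilon$ pairs, one of these balls gives a crowd.

For an unowned pair, let $\phi,\theta_z,\theta_p$ be the angles of the triangle $ozp$ at $o,z,p$. Adding the two reversed ownership inequalities gives

$$1+\cos\phi\,\cos(\theta_z-\theta_p)=\sin^2\theta_z+\sin^2\theta_p\ge\frac{\sigma+c-2\varepsilon}{\ell}=\frac2\alpha-O(\varepsilon)>1.$$

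If $\phi$ were at least $90^\circ$, then $\cos(\theta_z-\theta_p)\ge0$ and the left side would be at most 1. So $\phi$ is acute, and

$$\cos^2(\phi/2)\ge1/\alpha-O(\varepsilon). \tag{2}$$

*A potential.* For a positive probability vector $q$ on $W$, set

$$\Phi_{zp}(q)=(q_z^{-\varepsilon}+q_p^{-\varepsilon})^{-b/\varepsilon},\qquad\Phi(q)=\sum_{(z,p)\in E}\Phi_{zp}(q).$$

Then $\Phi_{zp}\le\min(q_z,q_p)$, and in particular $\Phi\le|E|$. The uniform vector has $\Phi=2^{-b/\varepsilon}|E|\,|W|^{-b}$. If this is below $B/\varepsilon^2$, the claimed bound on $|E|$ holds.

We show that from any $q$ with $\Phi(q)\ge B/\varepsilon^2$ we can find a crowd or multiply $\Phi$ by $1+\Omega_\varepsilon(d^{-3})$. A crowd must then appear within $\tilde O(1)$ steps.

*One step.* Choose $o$ to minimize $\sum_wq_w\sqrt{\|w-o\|^2+\varepsilon}$ within additive error $\varepsilon^3$. This function is convex and $W$ has diameter $2^{O(\Lambda)}$, so the ellipsoid method takes time $\tilde O(n)$. Put

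$$\hat w=\frac{w-o}{\sqrt{\|w-o\|^2+\varepsilon}},\qquad \xi_w=\hat w-\sum_{w'}q_{w'}\hat w'.$$

The gradient of the function is $\varepsilon^{-1/2}$-Lipschitz and equals $-\sum q_w\hat w$ at $o$. Its norm there is thus at most $\sqrt{2\varepsilon^{5/2}}\le\varepsilon$. We have $\sum q_w\xi_w=0$ and $\|\xi_w\|\le1+\varepsilon$.

Unless this $o$ reveals a crowd, the owned pairs contribute at most $(B/\varepsilon)\sum q_w\le\varepsilon\Phi$ to the potential.

For a coordinate $j$ and a small real $\eta$, define the probability vector $q'_w=q_w(1+\eta\xi_{w,j})$. For a pair $(z,p)$, put $\beta=q_z^{-\varepsilon}/(q_z^{-\varepsilon}+q_p^{-\varepsilon})$ and

$$M_j=\beta\xi_{z,j}+(1-\beta)\xi_{p,j},\qquad N_j=\beta\xi_{z,j}^2+(1-\beta)\xi_{p,j}^2.$$

Taylor expansion gives, uniformly in $\beta$,

$$\frac{\Phi_{zp}(q')}{\Phi_{zp}(q)}=1+bM_j\eta+\frac b2\big[(b+\varepsilon)M_j^2-(1+\varepsilon)N_j\big]\eta^2+O_\varepsilon(|\eta|^3).$$

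Let $R_{zp}$ be the sum of the bracket over $j$. Every pair has $R_{zp}\ge-2$.

The endpoints of an unowned pair are at squared distance at least $1/2-\varepsilon$ from $o$. So $\xi_z$ and $\xi_p$ are within $O(\varepsilon)$ of unit vectors at angle $\phi$. Every convex combination of those unit vectors has norm at least $\cos(\phi/2)$. By (2), an unowned pair has

$$R_{zp}\ge b/\alpha-1-O(\varepsilon)\ge\sqrt\varepsilon/2.$$

Consequently $\sum\Phi_{zp}R_{zp}\ge\sqrt\varepsilon\,\Phi/4$. Average over the $d$ coordinates and the two signs of $\eta$. The linear terms cancel, and some choice has

$$\Phi(q')/\Phi(q)\ge1+\frac{\sqrt\varepsilon\,\eta^2}{8d}-O_\varepsilon(|\eta|^3).$$

Taking $|\eta|$ to be a small constant multiple of $1/d$ gives the required increase. All $2d$ choices can be tried in time $\tilde O(n+|E|)$. □

### 4.4 Growing the clouds.

Lemma 6 bounds the number of pairs at squared distance $\ell$ with an exponent proportional to $\ell$, but only for exponents of at least 1. To average over pairs we must therefore remove the very short ones. We do so by absorbing them into clouds.

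**Lemma 7.** *In time $\tilde O(n^{5/3+O(\varepsilon)})$ we can, with high probability, find a crowd or construct $O_\varepsilon(1)$ sparse families with the following property.*

*For every distribution $\mu$ on $P$ with mean $x$ and variance at most 1, there is a set $C$ of positive mass such that the conditional distribution $\mu|_C$, with mean $z$ and variance $v$, satisfies:*

*(i) $\|z-x\|^2+v\le1+3\sqrt\varepsilon$.*

*(ii) If $\mu|_C$ is a cloud of type $(\pi_0,v)$, then some constructed cloud has center $z'$ and reach $\sigma'$ within $o_\varepsilon(1)$ of $z$ and $\sigma(\pi_0,v)$, and*

$$\mu\{p\notin C:\|p-z'\|^2\le\sigma'\}\le2\sqrt\varepsilon.$$

*Proof.* We build graphs $G_0\subseteq\dots\subseteq G_{1/\varepsilon}$ on $P$, each of maximum degree $\tilde O(1)$. The graph $G_0$ has a loop at every point and no other edges.

*Construction.* Given $G_i$, consider for each point the set $H$ of points within $5/\varepsilon$ hops of it. For each average $\bar z$ of $2/\varepsilon^2$ points of $H$, with repetitions allowed, and each grid value $\pi\le0.57$, minimize

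$$\mathbb E_\nu\|p-\bar z\|^2+\varepsilon^{-1}\|\mathbb E_\nu p-\bar z\|^2 \tag{3}$$

within additive error $\varepsilon$. Here $\nu$ ranges over the distributions on $H$ with atoms at most $1/(\pi K)$, if there are any. This is a convex quadratic program of size $\tilde O(1)$. File the solution under every grid type $(\pi,v')$ that it satisfies. Each point lies in $\tilde O(1)$ sets $H$, so this gives one sparse family for each type.

Call a point *linked* to a cloud if its squared distance from the cloud is at most the reach. Since $\sigma\le2c$, Lemma 5 with $\alpha=4/3$ finds all links. Form $G_{i+1}$ by joining all of $H$ to every point linked to a cloud generated from $H$. Unless there is a crowd, each cloud has fewer than $B$ links, and each point has fewer than $B$ links into each family. The degrees therefore remain $\tilde O(1)$.

*Choice of $C$.* Measure a graph by the probability that two independent samples from $\mu$ are adjacent. For some $i$, the measure of $G_{i+1}$ exceeds that of $G_i$ by at most $\varepsilon$. Call a point *heavy* if its neighborhood in $G_i$ has mass at least $\varepsilon$. Partition $P$ into the components of the subgraph of $G_i$ induced by the heavy points, and singletons for the other points.

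Each part lies in some set $H$ of round $i$. To see this, take a maximal collection of heavy points with disjoint neighborhoods. It has at most $1/\varepsilon$ members, and every heavy point is within two hops of a member. Adjacent heavy points have such members within five hops of each other. Any two points of a component are thus within $4+5(1/\varepsilon-1)$ hops.

An edge of $G_i$ between different parts has an endpoint that is not heavy. These edges have measure at most $2\varepsilon$, so the edges of $G_{i+1}$ between parts have measure at most $3\varepsilon$.

For a part $C$ of positive mass, let $z_C$ and $v_C$ be the mean and variance of $\mu|_C$. Let $\delta_C$ be the probability that $p\sim\mu|_C$ and $p'\sim\mu$ are adjacent in $G_{i+1}$ with $p'\notin C$. The decomposition of variance gives

$$\sum_C\mu(C)\Big(\|z_C-x\|^2+v_C+\frac{\delta_C}{\sqrt\varepsilon}\Big)\le1+3\sqrt\varepsilon.$$

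Some part therefore satisfies (i) and has $\delta_C\le2\sqrt\varepsilon$.

By the sampling argument of Lemma 2, some average $\bar z$ of $2/\varepsilon^2$ points of $C$ is within $\varepsilon$ of $z$. Take this $\bar z$, a set $H\supseteq C$, and $\pi_0$ rounded down to the grid. Then $\mu|_C$ is feasible for (3), so the computed cloud has objective value at most $v+3\varepsilon$. Its variance is at most $v+3\varepsilon$, and its center is within $O(\sqrt\varepsilon)$ of $z$. It is thus filed under a type within $O(\varepsilon)$ of $(\pi_0,v)$. Every point linked to it is adjacent in $G_{i+1}$ to all of $C$, which proves (ii). □

### 4.5 Choosing a midpoint.

Let $Y_\alpha$ contain the points of $P$, the centers of the constructed clouds, and the midpoints of all pairs in $E(Z,\alpha)$ for each constructed family $Z$. A larger $\alpha$ gives a longer list, which we can only score less accurately. The next lemma shows that some list contains a candidate good enough to compensate.

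**Lemma 8.** *Let $\Theta>2/3$ and $\Gamma$ be constants with $\Theta/\Gamma\le0.9$ and $g:=\Gamma/c\ge0.55$. Suppose that*

$$(1-\pi)(\Theta+\Gamma-1)-2g(1-0.475\pi-0.1\pi^2)+\tfrac12>0\quad\text{for }0\le\pi\le0.6. \tag{4}$$

*Then there are a grid value $\alpha\in[1,1+\Theta/\Gamma]$ and $y\in Y_\alpha$ with*

$$f(y)\le\big(1+\Theta-\Gamma(\alpha-1)\big)\Delta.$$

*Proof.* In case (b) of Lemma 3, take $\alpha=1$. In case (c), apply Lemma 7 to $\mu$, and put

$$\pi=\mu(C),\qquad s=1-\pi,\qquad D=\|z-x\|^2.$$

If $D\le2/3$, use Lemma 7(ii) with $\pi_0=0$, and take $y=z'$ and $\alpha=1$.

Suppose $D>2/3$. Then $s>0$, and the mean of $\mu$ outside $C$ is $z+(x-z)/s$. The variance of $\mu$ is therefore at least $\pi D/s$, which forces $\pi<0.6$. The distribution $\mu|_C$ is a cloud of type $(0.95\pi,v)$. Its reach is $\sigma=(c-v)/\gamma$, where

$$\gamma=(1-0.475\pi)^2\ge\max(1/2,\,1-\pi).$$

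Draw $p$ from $\mu$ conditioned on $p\notin C$, and define

$$\ell_p=\|p-z\|^2,\qquad D_p=\Big\|\frac{z+p}2-x\Big\|^2,\qquad\alpha_p=\frac{2(\ell_p+v)}{\sigma+v+c}.$$

We will bound the expectation of $D_p+\Gamma(\alpha_p-1)_+$.

We have $s\,\mathbb E\ell_p\le1+D-\pi v$ and $s\,\mathbb E\langle p-z,x-z\rangle=D$. Since $D_p=D-\langle p-z,x-z\rangle+\ell_p/4$,

$$s\,\mathbb ED_p\le(s-\tfrac34)D+\tfrac14-\tfrac14\pi v. \tag{5}$$

Next, $s\,\mathbb E\alpha_p\le2\gamma X/Y$, where

$$X=1+D+v-2\pi v,\qquad Y=c(1+\gamma)-(1-\gamma)v.$$

Lemma 7(i) gives $X\le2+o_\varepsilon(1)$ and $v\le1/3+o_\varepsilon(1)$, so $X\le Y$. Adding $(1-\gamma)v$ to both $X$ and $Y$ cannot decrease their ratio. With $h=2\gamma/(1+\gamma)\ge2/3$, and using $1-\gamma\le\pi$, we get

$$s\,\mathbb E\alpha_p\le\frac hc(1+D+sv). \tag{6}$$

Since $\sigma+v\ge c$, we have $\alpha_p\ge1$ whenever $\ell_p\ge\sigma$. Lemma 7(ii) therefore gives $\mathbb E(\alpha_p-1)_+\le\mathbb E\alpha_p-1+o_\varepsilon(1)$. Combining this with (5) and (6),

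$$s\,\mathbb E\big[D_p+\Gamma(\alpha_p-1)_+\big]\le(s-\tfrac34+gh)D+(ghs-\tfrac\pi4)v+\tfrac14+gh-\Gamma s+o_\varepsilon(1).$$

Here $s\ge0.4$ and $gh>0.35$, so the coefficient of $D$ is positive. It exceeds the coefficient of $v$ by $\frac14-\pi(\frac34-gh)>0$. As $D+v\le1+o_\varepsilon(1)$, the right side is at most

$$s-\tfrac12+2gh-\Gamma s+o_\varepsilon(1). \tag{7}$$

With $t=0.475\pi\le0.285$,

$$h=1-t-\frac{(1-t)t^2}{1+(1-t)^2}\le1-t-0.47t^2\le1-0.475\pi-0.1\pi^2.$$

By (4), for small $\varepsilon$ the quantity (7) is below $s\Theta$ by a margin independent of $\varepsilon$. Hence some $p$ has $D_p+\Gamma(\alpha_p-1)_+\le\Theta-\delta$, for a constant $\delta>0$ independent of $\varepsilon$.

Put $\alpha^*=\max(1,\alpha_p)<2$. Then

$$2\ell_p\le\alpha^*(\sigma+v+c)-2v\le\alpha^*(\sigma+c).$$

The pair $(z',p)$ thus belongs to $E(Z,\alpha)$ for the family $Z$ of $z'$ and a grid value $\alpha=\alpha^*+o_\varepsilon(1)$. By Lemma 3(c), its midpoint $y$ has $f(y)\le(1+D_p+o_\varepsilon(1))\Delta$. The margin $\delta$ absorbs both errors. It also ensures $\alpha\le1+\Theta/\Gamma$, because $D_p\ge0$. □

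### 4.6 Scoring the candidates.

For $3/2<e<2$ and $0\le\kappa\le1/2$, define

$$Q(\kappa)=\big(\sqrt{1-\kappa^2}-\kappa\sqrt{e-1}\big)^2.$$

Theorem 2 applies with $r_u=e-1$ and $r_q=Q(1-1/\lambda)$.

**Lemma 9.** *Let $1<\lambda\le2$. Given $M\le n^2$ vectors $y$, we can compute, with high probability, values $\tilde f(y)$ such that*

$$f(y)\le\tilde f(y)\le(1+\varepsilon)\lambda f(y)+2\varepsilon\Delta,$$

*in time $\tilde O\big(k(n/k)^{e+\varepsilon}+Mk(n/k)^{Q(1-1/\lambda)+\varepsilon}\big)$.*

*Proof.* The zero vector receives the value 1. Normalize the other queries, and put $\chi_i=\min_\pm\|y\pm a_i\|^2\in[0,2]$. Then $\sin^2(a_i,y)=\chi_i-\chi_i^2/4$. This function of $\chi_i$ is increasing, concave and zero at zero, so approximation factors for $\chi_i$ carry over to $\sin^2$.

Perform $O(\log n)$ independent rounds. In each round, assign the columns at random to $2k$ groups, which have size $\tilde O(n/k)$ with high probability. For each group, with both signs of its columns, build the structure of Theorem 2 for the values $R=\varepsilon\Delta(1+\varepsilon)^i$, up to the first one exceeding 2. Query every structure. Let $\tilde f(y)$ be the average of $\sin^2$ over the best $k$ distinct columns returned. The running time and the lower bound follow.

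Fix $y$ and $j\le k$. Let $R$ be the least of our values that is at least the $j$-th smallest $\chi_i$. Call a column *acceptable* if $\chi_i\le\lambda R$.

Suppose earlier rounds returned exactly $j'<j$ acceptable columns. Choose $j-j'$ other columns among the $j$ nearest. Each chosen column, with probability at least $1/2$, shares its group with no other chosen column and with none of the $j'$ earlier ones. In that case its group returns a new acceptable column with probability at least $2/3$. Different groups return different columns.

The expected deficit thus shrinks by a factor $2/3$ in each round. With high probability it reaches zero for all $y$ and $j$. Averaging the resulting bounds over $j$ gives the upper bound. □

### 4.7 Complexity analysis and choice of parameters.

*Proof of Theorem 3.* We use the following parameters.

| $c$ | $e$ | $\Theta$ | $\Gamma$ | Left side of (4) | $\Theta/\Gamma$ | $Q(1-1/c)$ |
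|---|---|---|---|---|---|---|
| 1.7 | 1.99 | 0.690 | 0.935 | $0.025-0.1025\pi+0.11\pi^2$ | $<0.7380$ | $<0.2517$ |
| 1.8 | 1.9 | 0.704 | 1.044 | $0.088-0.197\pi+0.116\pi^2$ | $<0.6744$ | $<0.2249$ |
| 2 | 1.76 | 0.727 | 1.400 | $0.227-0.462\pi+0.14\pi^2$ | $<0.5193$ | $<0.1851$ |

The first two polynomials have negative discriminant. The third decreases on $[0,0.6]$ and equals $0.0002$ at $0.6$. So (4) holds in each row, as do the other hypotheses of Lemma 8. Direct substitution also gives

$$(1+\Theta)e<2c(e-1),\qquad1+\frac\Theta\Gamma+Q\Big(1-\frac1c\Big)<e,\qquad\frac{3+\Theta/\Gamma}2<e. \tag{8}$$

The inequalities (4) and (8) are strict. We decrease $c$ and $e$ slightly so that they still hold, and run the algorithm with the decreased values. It then suffices to prove the factor $c+o_\varepsilon(1)$ and the exponent $e+o_\varepsilon(1)$.

*Quality.* If a crowd is found, Lemma 4 gives the claim. Otherwise, for each grid value $\alpha\in[1,1+\Theta/\Gamma]$, we score $Y_\alpha$ by Lemma 9 with

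$$\lambda_\alpha=\frac c{1+\Theta-\Gamma(\alpha-1)}\in(1,2].$$

By Lemma 8, the candidate of least score has $f(y)\le(c+O(\varepsilon))\Delta$.

*Running time.* Growing the clouds has exponent $5/3+O(\varepsilon)<e$. By Lemma 5 and the third inequality in (8), listing the pairs has exponent at most $e+O(\varepsilon)$. This also bounds the time spent in Lemma 6.

If no crowd appears, then $|Y_\alpha|=\tilde O((n/k)^{\alpha+\sqrt\varepsilon})$. Put $\kappa_\alpha=1-1/\lambda_\alpha$. Scoring takes time $\tilde O(k(n/k)^{e+o_\varepsilon(1)})\le\tilde O(n^{e+o_\varepsilon(1)})$, provided that

$$\alpha+Q(\kappa_\alpha)\le e. \tag{9}$$

The function $\kappa_\alpha$ is affine and increasing in $\alpha$. At $\alpha=1$ it exceeds $\kappa^*=(2-e)/e$, by the first inequality in (8). Since $Q$ is decreasing and $Q(\kappa^*)=e-1$, inequality (9) holds at $\alpha=1$. At $\alpha=1+\Theta/\Gamma$ it is the second inequality in (8). For $\kappa^*\le\kappa\le1/2$,

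$$Q''(\kappa)=-2(2-e)+2\sqrt{e-1}\,\frac{\kappa(3-2\kappa^2)}{(1-\kappa^2)^{3/2}}\ge(2-e)\Big(\frac{6\sqrt{e-1}}e-2\Big)>0.$$

By convexity, (9) holds on the whole interval.

*Success probability.* With the correct $\Delta$, a trial succeeds with probability at least $\varepsilon/3$. We run $O(\varepsilon^{-1}\log n)$ trials for each of the $O(\Lambda/\varepsilon)$ guesses, and stop any trial that exceeds its time bound. We compute $f$ exactly for the returned vectors, and output the $k$ columns nearest in angle to the best one, with any duplication undone. Lemma 2 transfers the guarantee to the original matrix at a further factor $1+O(\varepsilon)$. □

## 5 CONCLUSIONS AND FUTURE WORK

The guarantee $2\tau-1$ and the quadratic running time of [14] can be improved together, for every subset size. Close pairs of columns are either few enough to try as factors, or so numerous that they reveal a good subset.

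We do not claim that our constants are optimal. Averages of more than two objects might lower the factor below 1.7. Data-dependent hashing in Lemma 5 might lower the exponent at factor 2. It would also be useful to remove the unit-norm assumption, and to find a version whose overhead is small enough for practical use.
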